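# Recovery of images with fading edges from cell averages: the optimal order depends on the shape of the cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case accuracy with which a piecewise smooth image can be recovered from its cell averages when no lower bound is imposed on the jump across its edges. The pieces are $C^s$ with $s\ge1$, and the edges are $C^r$ with $r\ge2$, without corners or junctions. The optimal order depends on the shape of the cells. In the Hausdorff distance between graphs, it equals $1$ on the square grid and $\min\{\frac{s+2}3,\frac{r+1}2,2\}$ on every periodic triangulation. Among periodic meshes with piecewise smooth cells, the best order is $\min\{\frac{s+2}3,\frac{r+1}2\}$, and it is attained by a curved grid adapted to the class. We also find the sharp orders in $L^p$ for $1\le p<\infty$. In $L^1$ they saturate at $2$ on squares and at $3$ on periodic triangulations. All upper bounds are achieved by one local nonlinear reconstruction procedure.

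## 1. Introduction

### 1.1 Background and motivation

A $C^s$ function can be recovered with accuracy $h^s$ from its averages over cells of size $h$, whatever their shape. For functions with jumps, Harten's subcell resolution [6] locates the discontinuity inside a cell. Its bivariate extension, the ENO-EA reconstruction of Arandiga, Cohen, Donat, Dyn and Matei [3], satisfies

$$\|f-\mathcal R_hf\|_{L^p}\le Ch^{\min\{s,2/p\}},\qquad d_H(f,\mathcal R_hf)\le Ch \tag{1}$$

on the square grid, for $C^s$ pieces separated by $C^2$ edges without corners. Here $d_H$ is the Hausdorff distance between graphs. Notably, (1) requires no lower bound on the jump, so the edges may fade out.

It was suggested in [3] that smoother edges could be exploited by fitting polynomial curves. Later work has proceeded in two directions:

- For characteristic functions, second order in $L^1$ was proved in [4], and order $r$ for $C^r$ boundaries in [5], by methods related to volume of fluid reconstruction [7].
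- For $C^4$ pieces and edges, third order in $d_H$ was proved in [1], assuming that the jump is bounded away from zero. Vanishing jumps are left open there.

These results concern square cells and edges that do not fade. Returning to the images of [3], we ask: *are the orders in (1) limited by the method, by the images, or by the fact that the pixels are squares?*

### 1.2 Images, meshes and recovery errors

Fix real numbers $s\ge1$, $r\ge2$ and $B,R_0>0$. We write $C^s$ for the Hölder space, with Lipschitz derivatives of order $s-1$ when $s$ is an integer. The class $\mathcal F$ consists of the functions on $\mathbb R^2$ which, on every disc of radius $R_0$ and up to an exchange of $x$ and $y$, have the form

$$f=f_+\chi_{y>\gamma_f(x)}+f_-\chi_{y\le\gamma_f(x)},\qquad \|f_\pm\|_{C^s}\le B,\quad |\gamma_f'|\le2,\quad \|\gamma_f'\|_{C^{r-1}}\le B. \tag{2}$$

We call (2) a *chart*. Its edge need not meet the disc, and nothing is assumed on $f_+-f_-$.

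A *mesh* $\mathcal T$ is a partition of the plane, up to a null set, into cells of diameter at most $2$ whose areas are bounded below. A *triangulation* is a conforming mesh of triangles, so it is shape regular and quasi-uniform. We call a mesh *periodic* if its cells are open sets bounded by finitely many smooth arcs and it is invariant under a lattice of translations, one of which we take to be horizontal.

The data are the averages of $f$ over the cells $hT$, $T\in\mathcal T$. The optimal errors are

$$e_H(h):=\inf_{\mathcal R}\sup_{f\in\mathcal F}d_H(f,\mathcal Rf),\qquad e_p(h):=\inf_{\mathcal R}\sup_{f\in\mathcal F}\|f-\mathcal Rf\|_{L^p([-1,1]^2)},$$

where $\mathcal R$ ranges over all maps that depend only on the data. As in [3], the graph of $f$ is $\{(z,f(z))\}$, with no vertical segments added.

### 1.3 The one-dimensional obstruction

In one dimension, a weak singularity cannot be located inside a cell. A point-value example is given in [2], and related lower bounds appear in [8]. The cell-average version of this example is

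$$f=y\,\chi_{y>-a},\qquad g=y\,\chi_{y>a}.$$

If the strip $|y|<a$ lies in a row of squares, then $f$ and $g$ have the same data. Taking $a\sim h$ gives errors of order $h$ in $d_H$ and $h^2$ in $L^1$.

Now cut each square along a diagonal. The integrals of $f-g$ over the two triangles are $\pm\frac23a^3$, so the strip becomes visible. It can be hidden again by perturbing the smooth pieces if $a^3\lesssim h^{s+2}$, or by perturbing an edge if $a^3\lesssim ah^{r+1}$. Moreover, the profile $y^2-a^2/3$ remains invisible on triangles. We shall prove that these mechanisms and their higher order analogues determine the optimal error.

### 1.4 Objectives and outline of the paper

For $1\le p<\infty$, set

$$\alpha_H:=\min\Big\{\frac{s+2}3,\frac{r+1}2\Big\},\qquad \alpha_p:=\min\Big\{s,\ \frac rp,\ \min_{k=0,1,2,\dots}\Big(k+\frac1p\Big)\frac{s+k+1}{2k+1}\Big\}.$$

For an integer $K\ge1$, consider the two-sided estimates, as $h\to0$,

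$$e_H(h)\asymp h^{\min\{\alpha_H,K\}},\qquad e_p(h)\asymp h^{\min\{\alpha_p,K+1/p\}}\quad(1\le p<\infty). \tag{3}$$

**Theorem 1**

*(i) The square grid and the grid of regular hexagons satisfy (3) with $K=1$. The corresponding upper bounds hold on every mesh.*

*(ii) Every periodic triangulation satisfies (3) with $K=2$. The upper bounds hold on every triangulation, and the lower bounds on every periodic polygonal mesh.*

*(iii) For each odd $K\ge3$, there is a periodic mesh of curved quadrilaterals, depending on $K$ and $\mathcal F$, which satisfies (3).*

*(iv) Every periodic mesh satisfies the lower bounds in (3) for some finite $K$ that depends only on the mesh.*

Thus $\alpha_H$ and $\alpha_p$ are the best orders over all periodic meshes, and each fixed periodic mesh saturates as the smoothness grows. The table lists some values of the orders in $d_H$ and in $L^1$.

| $(s,r)$ | squares | periodic triangulations | best periodic mesh |
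|---|---|---|---|
| $(3,2)$ | $1$ and $2$ | $3/2$ and $2$ | $3/2$ and $2$ |
| $(4,4)$ | $1$ and $2$ | $2$ and $3$ | $2$ and $4$ |
| $(7,7)$ | $1$ and $2$ | $2$ and $3$ | $3$ and $6$ |

**Remark 1** *For $K=1,2$, the $L^p$ order in (3) equals $\min\{s,\frac{s+1}p,\frac rp,K+\frac1p\}$. Indeed, the term of index $k$ in $\alpha_p$ is at least $k+\frac1p$ if $k\le s$ and at least $s$ if $k\ge s$, and the term of index $1$ is the mean of $s$, $\frac{s+1}p$ and $2+\frac1p$. In particular, both orders in (1) are optimal on squares for $r=2$.*

In §2 we study what a mesh sees of a thin layer between two edges. In §3 we define the reconstruction and show that its error is essentially such a layer. The upper bounds follow in §4, and the lower bounds are proved in §5.

## 2. The detection of thin layers

### 2.1 Layers and their moments

In §2 and §3 all lengths are divided by $h$, so that the mesh is $\mathcal T$ itself. We first choose a large integer $M$ and then take $h$ small. Quantities that can be made arbitrarily small in this way are written $o(1)$. Constants $c,C$ are independent of $M$, of $h$ and of the functions considered, while $C_M$ may also depend on $M$.

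Let $I:=[-M,M]$ and let $\|\cdot\|$ be the sup norm on $I$. All polynomials below have degrees bounded in terms of $s,r,K$. By scaling and equivalence of norms,

$$|q(x)|\le C\|q\|,\quad |q'(x)|\le \frac CM\|q\|\quad(x\in\mathbb C,\ |x|\le2M),\qquad \|q_1\|\,\|q_2\|\le C\|q_1q_2\|. \tag{4}$$

Likewise, $\|q\|$ is controlled by the supremum of $|q|$ on any subinterval of length $cM$. If every point of $I$ lies within distance $C$ of a set $X$, then (4) gives $\|q\|\le2\sup_X|q|$ for large $M$.

Let $V_0:=[-2M,2M]\times[-8M,8M]$. Let $W\ge1$ be a constant depending only on $s$, which is fixed in §3.2. A *layer* is a triple of polynomials $\gamma(x)$, $u(x)$, $J(x,y)$ such that

$$\begin{gathered}|\gamma(0)|\le W,\qquad |\gamma'(0)|\le3,\qquad \|\gamma-\gamma(0)-\gamma'(0)x\|\le C_Mh,\\ w:=\|u\|\le W,\qquad |\partial^\nu J|\le Ch^{|\nu|}\ \text{ on }V_0.\end{gathered} \tag{5}$$

They represent the midline, the signed half-width and the jump. We assume $w>0$ and define

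$$E:=J\,(\chi_{y>\gamma-u}-\chi_{y>\gamma+u})\ \text{ on }V_0,\qquad \varepsilon:=\max_{T\subset V_0}\Big|\int_TE\Big|.$$

The amplitude and the moments of the layer are

$$A:=\max_{x\in I,\ |t|\le w}|J(x,\gamma(x)+t)|,\qquad m_i(x):=\int_{-u(x)}^{u(x)}t^iJ(x,\gamma(x)+t)\,dt.$$

Each $m_i$ is a polynomial. We say that the mesh *resolves order $K$* if, for $M$ large and $h$ small, every layer satisfies

$$A\le C_M\big(\varepsilon w^{-k}+(hw)^k+h^K\big),\qquad k=1,\dots,K, \tag{6}$$

and the same holds with $x$ and $y$ exchanged. The families of meshes considered below are invariant under this exchange.

**Lemma 1** *For $1\le k\le K$, with $C$ independent of the mesh,*

$$A\le C\sum_{i<k}\frac{\|m_i\|}{w^{i+1}}+C(hw)^k.$$

**Proof:** By (4), $|u|\ge w/2$ on a subinterval of $I$ of length $cM$. Fix $x$ in it. On $[-2,2]$, the function $\tau\mapsto J(x,\gamma+\tau u)$ is a polynomial of degree less than $k$ up to $O((hw)^k)$. Its moments over $[-1,1]$ are $m_i/u^{i+1}$. A polynomial of degree less than $k$ is controlled by its first $k$ moments. Hence $|J(x,\gamma(x)+t)|$ obeys the stated bound for $|t|\le w$. For fixed $t$ this is a polynomial in $x$, so the bound extends to $I$. ◇

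### 2.2 Arbitrary meshes

The first moment estimate is a version of the column sums used in [5, 7].

**Lemma 2** *Every mesh resolves order $1$.*

**Proof:** Let $\Phi(\xi):=\int_0^\xi m_0$ for $\xi\in I$. Choose a point in each cell, and sum $\int_TE$ over the cells whose point has abscissa between $0$ and $\xi$. The sum is at most $C_M\varepsilon$ in modulus. It differs from $\pm\Phi(\xi)$ by at most the integral of $|E|$ over two vertical strips of width $4$, which is $O(Aw)$. Thus $\|\Phi\|\le C_M\varepsilon+CAw$, and (4) gives $\|m_0\|\le C_M\varepsilon+CAw/M$. By Lemma 1,

$$A\le C_M\varepsilon/w+CA/M+Chw.$$

For large $M$ the middle term is absorbed by the left side. ◇

### 2.3 Triangulations

On a triangulation the layer may run along sides or through vertices, so its intersections with individual cells can degenerate. We handle all positions together by expressing the cell integrals as circulations of a nonnegative density.

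**Lemma 3** *Every triangulation resolves order $2$.*

**Proof:** The proof of Lemma 2 gives (6) for $k=1$, so we consider $k=2$. Apply the shear $y\mapsto y-\gamma(0)-\gamma'(0)x$. Then $\gamma,\gamma'=o(1)$ on $[-2M,2M]$, and all angles of the triangles remain at least some fixed $\theta>0$.

Call a side *steep* if $|dx/dy|\le\cot\theta$. Every vertex has a steep side going up and one going down. It therefore lies on a *cut*, meaning a doubly infinite upward path of steep sides.

*Step 1. The moment $m_0$.* A cut through a vertex near $I\times\{0\}$ crosses the midline at one point, of abscissa $\xi$. Inside the layer, the region between the cut and the line $x=\xi$ has area $O(w^2)$. The region between two cuts is a union of triangles. Hence, with $\Phi$ as above,

$$|\Phi(\xi)-\Phi(\xi')|\le C_M\varepsilon+CAw^2$$

for any two such abscissas. These come within bounded distance of every point of $I$, so $\|m_0\|\le C_M\varepsilon+CAw^2/M$ by (4).

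On the layer, write $J(x,\gamma+t)=J_0(x)+J_1(x)t+O(h^2w^2)$. Then $m_0=2uJ_0+O(h^2w^3)$, and (4) yields

$$w\|J_0\|\le C\omega,\qquad \omega:=C_M\varepsilon+Aw^2/M+h^2w^3.$$

It suffices to prove

$$w^3\|J_1\|\le C\omega. \tag{7}$$

Indeed, we then have $A\le\|J_0\|+w\|J_1\|+Ch^2w^2\le C_M\varepsilon w^{-2}+CA/M+Ch^2$, which gives (6).

*Step 2. Circulations.* Assume $J_1\ne0$, and let $x_0$ maximize $|J_1u^3|$ on $I$. By (4), $|J_1(x_0)|\ge c\|J_1\|$ and $|u(x_0)|\ge cw$. Changing signs, we take both values positive.

From now on we work at bounded distance from $(x_0,0)$. There $J_1$ and $u$ are constant up to a factor $1+o(1)$, and $u'/u=o(1)$. Define

$$\tau:=\frac{y-\gamma(x)}{u(x)},\qquad \rho:=\tfrac12J_1u^2(1-\tau^2)_+,\qquad \sigma:=\tfrac12J_1(x_0)u(x_0)^3\ge cw^3\|J_1\|.$$

The function $E+\partial_y\rho$ is supported in the layer and bounded by $C(\|J_0\|+h^2w^2)$. Green's formula gives $|\oint_{\partial T}\rho\,dx|\le C\omega$ for each nearby triangle. Summing with winding numbers, we obtain

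$$\Big|\oint\rho\,dx\Big|\le C\omega \tag{8}$$

on every nearby closed path with a bounded number of sides. We shall find such a path with circulation at least $c\sigma$ in modulus. Note that

$$u\,d\tau=dy-\big(\gamma'+(y-\gamma)u'/u\big)dx=dy+o(1)\,dx, \tag{9}$$

so $\tau$ increases along cuts.

*Step 3. Choice of the path.* Take a cut through a vertex of a triangle containing $(x_0,0)$. Fix a disc of bounded radius that contains the sides of this cut meeting the layer, together with all neighbours of their endpoints. It contains at most $N$ vertices, with $N$ bounded.

Let $\lambda\in(0,1)$ be a small constant, chosen below. For some $\delta\in\{1,\lambda,\dots,\lambda^N\}$, none of these vertices has $1-\delta<\tau<1-\lambda\delta$. Call them *low* if $\tau\le1-\delta$ and *high* if $\tau\ge1-\lambda\delta$.

The cut contains a high vertex $v'$ whose predecessor is low and whose successor is high. Turning around $v'$, we find a triangle $vv'v''$ with $v$ low and $v',v''$ high.

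Prolong $[v,v']$ and $[v,v'']$ by steep upward paths, up to a fixed height well above the layer. Join their endpoints along sides of the triangles that meet the segment between them. On these last sides $\rho=0$. This gives a closed path with a bounded number of sides.

*Step 4. Its circulation.* Put $G:=\int_{\tau(v)}^1(1-t^2)_+\,dt$. Then

$$G\ge\delta^2/2,\qquad \int_{1-\lambda\delta}^1(1-t^2)\,dt\le\lambda^2\delta^2\le2\lambda^2G.$$

By (9), the two prolongations contribute at most $C\lambda^2\sigma G$.

Let $F',F''$ be the integrals of $\rho\,dx$ from $v$ to $v'$ and to $v''$. Let $\kappa',\kappa''\in\mathbb R\cup\{\infty\}$ be the values of $dx/dy$ on these sides. Their lines make an angle of at least $\theta$, so

$$|\kappa'-\kappa''|\ge\theta,\qquad \min\{|\kappa'|,|\kappa''|\}\le L:=\cot(\theta/2).$$

If $|\kappa'|\le10L$, then (9) gives

$$F'=\kappa'\sigma G\,\big(1+o(1)+O(\lambda^2)\big).$$

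If $|\kappa'|>10L$, then (9) gives $|dx|\ge5L\,u\,|d\tau|$. Since $dx$ has constant sign and $\rho\ge0$, it follows that $|F'|\ge3L\sigma G$ for small $\lambda$.

The same statements hold for $F''$. In all cases $|F'-F''|\ge\theta\sigma G/2$, once $\lambda$ is small enough. Decreasing $\lambda$ further, the circulation is at least $\theta\sigma G/4\ge\theta\lambda^{2N}\sigma/8$ in modulus. With (8), this proves (7). ◇

### 2.4 Curved grids

Let $K=2m+1$. Let $\psi_1=1$, and let $\psi_2,\dots,\psi_K$ be the functions $\cos2\pi ny$ and $\sin2\pi ny$ for $1\le n\le m$. For a positive integer $P$, set

$$\varphi_0:=0,\qquad \varphi_i(y):=3i+\psi_i(y/P),\quad 1\le i\le K.$$

Then $\varphi_0<\varphi_1<\dots<\varphi_K$. For small $\eta>0$, the curves

$$x=j+\eta\varphi_i(y),\qquad y=j+\eta\varphi_i(x),\qquad j\in\mathbb Z,\quad0\le i\le K, \tag{10}$$

divide each unit square into $(K+1)^2$ curved quadrilaterals. This mesh is periodic.

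**Lemma 4** *If $P$ is large enough and $\eta$ is small enough, the mesh (10) resolves order $K$.*

**Proof:** Here $C$ is independent of $P$ and $\eta$, while $C_M$ may depend on both. Put

$$S:=\sum_{k<K}P^{-k}\|m_k\|,\qquad Z:=Aw^{K+1}P^{-K}.$$

Fix an integer $j\in I$ and $\varphi=\varphi_i$ with $i\ge1$. The region $U:=\{j<x<j+\eta\varphi(y)\}$ is a union of cells, so $|\int_UE|\le C_M\varepsilon$.

On the complex disc $|x-j|\le1$, we have $|\operatorname{Im}\gamma|\le4$ and $|u|\le Cw$. For large $P$ it follows that $|u|\le P/2$, and that $|\varphi|\le C$ on the disc of radius $P$ about $\gamma(x)$. For small $\eta$ and $\tau\in[-1,1]$, Rouché's theorem shows that

$$x=j+\eta\varphi\big(\gamma(x)+\tau u(x)\big)$$

has a unique root $X(\tau)$ in $|x-j|<1$. This root is real. With $D(x,\tau):=u\,J(x,\gamma+\tau u)$, Lagrange's inversion formula [9, §7.32] gives

$$\int_UE=\int_{-1}^1\int_j^{X(\tau)}D\,dx\,d\tau=\sum_{l\ge1}\frac{\eta^l}{2\pi \mathrm i\,l}\oint_{|x-j|=1}\frac{F_l(x)}{(x-j)^l}\,dx, \tag{11}$$

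where $F_l(x):=\int_{-1}^1\varphi(\gamma+\tau u)^lD(x,\tau)\,d\tau$.

By (4), $|D|\le CAw$ on the disc. Expanding $\varphi^l$ about $\gamma(x)$ and using Cauchy's estimates, we find

$$F_l=\sum_{k<K}\frac{(\varphi^l)^{(k)}(\gamma)}{k!}\,m_k+O(C^lZ),\qquad |F_l|\le C^l(S+Z).$$

The first term of (11) is $\eta F_1(j)$, and the others sum to $O(\eta^2(S+Z))$. Therefore

$$\Big|\sum_{k<K}\frac{\varphi_i^{(k)}(\gamma(j))}{k!}\,m_k(j)\Big|\le C_M\varepsilon+C\eta S+CZ,\qquad i=1,\dots,K.$$

The matrix $(P^k\varphi_i^{(k)}(y))$ is the Wronskian matrix of the functions $3i+\psi_i$ at $y/P$. These functions form a fundamental system of a constant coefficient differential equation of order $K$. The matrix is thus invertible, and by periodicity its inverse is uniformly bounded.

Taking the maximum over $j$ gives $S\le C_M\varepsilon+C\eta S+CZ$. For small $\eta$ we conclude that

$$\|m_k\|\le C_M\varepsilon+CAw^{K+1}/P,\qquad k<K.$$

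Lemma 1 now yields $A\le C_M\varepsilon w^{-k}+CA/P+C(hw)^k$ for $1\le k\le K$. Taking $P$ large proves (6). ◇

## 3. The reconstruction procedure

### 3.1 Admissible models

As in [4, 5], we fit a finite-dimensional nonlinear model locally. We reconstruct separately on each square $Q$ of the integer grid, which need not be a cell of $\mathcal T$. Place the origin at a corner of $Q$ and let $V:=[-8M,8M]^2$.

Up to an exchange of $x$ and $y$, a *model* is a function

$$g=p_+\chi_{y>\gamma_g(x)}+p_-\chi_{y\le\gamma_g(x)},$$

where $p_\pm$ are polynomials of degree less than $s$, $\gamma_g$ is a polynomial of degree less than $r$, and

$$|\partial^\nu p_\pm(0)|\le Bh^{|\nu|},\qquad|\gamma_g'(0)|\le2,\qquad|\gamma_g^{(i)}(0)|\le Bh^{i-1}\quad(i\ge2).$$

Its *band* is $N_g:=\{|y-\gamma_g(x)|\le C_0h^{r-1}\}$. The model is *admissible* if

$$\Big|\int_T(f-g)\Big|\le C_0h^s|T|+\int_{T\cap N_g}|p_+-p_-|\qquad\text{for all cells }T\subset V. \tag{12}$$

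The last term makes the tolerance near the edge proportional to the local jump.

We choose $C_0=C_0(M,B,s,r)$ to dominate the Taylor remainders on $V$. The Taylor polynomials of any chart covering $V$ then form an admissible model. Condition (12) involves only the data, and we define $\mathcal R_hf$ on $Q$ to be any admissible model.

### 3.2 Reduction to a layer

**Lemma 5** *Let $g$ be admissible, and take any chart of $f$ covering $V$. Either $|f-g|\le C_Mh^s$ on $Q$, or the following holds, after possibly exchanging the coordinates and relabeling $f_\pm$.*

*(i) In $V_0$ the edges are graphs $y=\gamma_f(x)$ and $y=\gamma_g(x)$, with the pieces $f_+$ and $p_+$ above them.*

*(ii) $|f_\pm-p_\pm|\le C_Mh^s$ on $V$.*

*(iii) There is a polynomial $\gamma_1$ of degree less than $r$, with $|\gamma_f-\gamma_1|\le C_Mh^{r-1}$ on $[-2M,2M]$, such that (5) holds for*

$$\gamma=\tfrac12(\gamma_g+\gamma_1),\qquad u=\tfrac12(\gamma_g-\gamma_1),\qquad J=p_+-p_-.$$

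**Proof:** There is a radius $R=R(s)$ such that a polynomial $q$ of degree less than $s$ is controlled by its averages over the cells contained in any disc of radius $R$. To see this, maximize $|q|$ on the concentric disc of radius $R/2$. On a cell whose closure contains the maximum point, $q$ varies by at most $C/R$ times that maximum.

With (12) and Taylor's formula, this gives a matching principle. If a disc of radius $R$ in $V$ avoids the edge of $f$ and the band $N_g$, then the pieces of $f$ and $g$ used on that disc differ by at most $C_Mh^s$ throughout $V$.

For small $h$, the edge of $f$ and the band $N_g$ lie, inside $V$, within distance $\frac12$ of tangent lines $L_f$ and $L_g$. Fix $z\in Q$. Let $n_f,n_g$ be the unit normals pointing towards the pieces used at $z$. Let $\delta_f,\delta_g\ge-\frac12$ be the signed distances from $z$ to the two lines.

If a point within distance $M$ of $z$ has both signed distances at least $R+1$, the matching principle gives $|f(z)-g(z)|\le C_Mh^s$. Suppose that, for some $z\in Q$, there is no such point.

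When $n_f+n_g\ne0$, moving from $z$ by $M$ in this direction increases both distances by $M|n_f+n_g|/2$. Hence $|n_f+n_g|\le(2R+3)/M$. Testing the points $z+(R+2)n_g$ and $z+(R+2)n_f$ gives $\delta_f,\delta_g<2R+3$.

The two lines therefore pass within $CR$ of the origin and make an angle $O(R/M)$. We use the coordinates of $g$, in which $L_g$ has slope at most $2$ in modulus. The edge of $f$ is then a graph of slope at most $3$ in $V_0$. By the inverse function theorem, its $C^r$ bounds are preserved up to a constant.

Let $\gamma_1$ be its Taylor polynomial. The vertical distance between the lines is at most $CR$ on $I$, so (iii) holds with $W=CR$. Finally, (ii) follows from the matching principle on the discs centered at $(0,\pm M)$. ◇

## 4. Approximation results

Assume that the mesh resolves order $K$, and fix $M$. Constants may now depend on $M$. We return to the original variables and set

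$$\Delta_H:=h^{\min\{\alpha_H,K\}},\qquad\Delta_p:=h^{\min\{\alpha_p,K+1/p\}}.$$

Both are at least $h^s$.

### 4.1 Local accuracy of the reconstruction

**Lemma 6** *In the second case of Lemma 5, let $\Gamma$ be the edge of the chart. There are $A\ge0$ and $0<a\le Wh$ such that, on $hQ$,*

$$|f-\mathcal R_hf|\le Ch^s+CA\,\chi_{\operatorname{dist}(\cdot,\Gamma)\le Ca}, \tag{13}$$

*and*

$$\min\{A,a\}\le C\Delta_H,\qquad A\,a^{1/p}\le C\Delta_p. \tag{14}$$

**Proof:** In the rescaled variables, Lemma 5 gives

$$f-g=J\,(\chi_{y>\gamma_f}-\chi_{y>\gamma_g})+O(h^s),$$

up to the choice of a side on the edge itself. If $w<h^{r-1}$, then $A=1$ and $a=h^r$ satisfy (13) and (14).

Otherwise, let $A$ be the amplitude of the layer and let $a:=hw$. Both edges and the band lie in $|y-\gamma(x)|\le Cw$, where $|J|\le CA$ for $|x|\le2M$. This proves (13). Together with (12), it also gives $\varepsilon\le C(h^s+Ah^{r-1})$. By (6), there is a constant $\Lambda\ge W^{K+1}$ such that, for $1\le k\le K$,

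$$w^k\ge\Lambda h^{r-1}\quad\Longrightarrow\quad A\le C\,(h^sw^{-k}+a^k+h^K). \tag{15}$$

*First estimate in (14).* We may assume $a>\Lambda\Delta_H$. Let $k$ be the least positive integer with $a^k\le\Lambda\Delta_H$. Then $2\le k\le K$, and

$$w^k=a^{k-1}\,a\,h^{-k}\ge\Lambda^2\Delta_H^2h^{-2}.$$

Since $\Delta_H^2\ge h^{r+1}$, we can apply (15). Since $\Delta_H^3\ge h^{s+2}$, we have $h^sw^{-k}\le\Delta_H$. Thus $A\le C\Delta_H$.

*Second estimate in (14).* Let $k\ge0$ be the least integer with $a^{k+1/p}\le\Lambda\Delta_p$, so that $k\le K$. If $k=0$, it suffices to use $A\le C$. If $k\ge1$, then $a^{k-1+1/p}>\Lambda\Delta_p$. Since $a\le1$ and $\Delta_p^p\ge h^r$,

$$w^k\ge a^k/h\ge a^{(k-1)p+1}/h\ge\Lambda h^{r-1},$$

and (15) applies.

Define $a_0<a$ by $a_0^{k-1+1/p}=\Delta_p$. The term of index $k-1$ in $\alpha_p$ shows that $h^{s+k}\le a_0^{2k-1}$. Hence

$$h^sw^{-k}a^{1/p}=h^{s+k}a^{1/p-k}\le a_0^{2k-1}a_0^{1/p-k}=\Delta_p.$$

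The other two terms of (15), multiplied by $a^{1/p}$, are also $O(\Delta_p)$. ◇

### 4.2 Global error estimates

*The $L^p$ error.* Fix finitely many charts such that every window needed for $[-1,1]^2$ lies in one of them. The second case of Lemma 5 requires the edge to pass within $Ch$ of $hQ$, so it occurs for $O(h^{-1})$ squares. On each of them, the set in (13) has area $O(ah)$. By (14),

$$\|f-\mathcal R_hf\|_{L^p([-1,1]^2)}^p\le Ch^{sp}+Ch^{-1}\cdot h\,\Delta_p^p\le C\Delta_p^p.$$

*The distance between graphs.* Fix $z$ and a chart centered at $z$, with edge $\Gamma$. Apply Lemmas 5 and 6 with this chart to all squares near $z$. For some constant $C_1$, they show that $|f-\mathcal R_hf|\le C\Delta_H$ at all nearby points whose distance to $\Gamma$ exceeds $C_1\Delta_H$.

It remains to treat $\operatorname{dist}(z,\Gamma)\le C_1\Delta_H$. In this case there are points $z_\pm$ on the two sides of $\Gamma$, within $C\Delta_H$ of $z$ and farther than $C_1\Delta_H$ from $\Gamma$. At $z_\pm$, both $f$ and $\mathcal R_hf$ equal $f_\pm(z)+O(\Delta_H)$, because $f_\pm$ are Lipschitz.

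Thus both points $(z,f_\pm(z))$ are within $C\Delta_H$ of both graphs. By Lemma 5, each of $f(z)$ and $\mathcal R_hf(z)$ is within $Ch^s$ of one of the values $f_\pm(z)$. It follows that

$$d_H(f,\mathcal R_hf)\le C\Delta_H.$$

With Lemmas 2, 3 and 4, this proves all the upper bounds of Theorem 1.

**Remark 2** *Fading edges are essential to the saturation. If the jump is bounded below, then $A\ge c$, and (15) with $k=K=1$ gives $a\le C(h^r+h^{s+1})$ on every mesh.*

## 5. Optimality of the rates

If $f,g\in\mathcal F$ have the same data, any method errs by at least half their distance on one of them. We construct such pairs on a periodic mesh, all with $C^\infty$ pieces and edges.

By Sard's theorem, some horizontal line avoids the endpoints of the boundary arcs and crosses these arcs transversally. We measure heights from this line. For small $w_0>0$, the cells meeting $|y|\le w_0$ are finite in number up to translation, and each such cell $T$ has the following properties:

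- the length $\ell_T(y)$ of its horizontal section is smooth on $[-w_0,w_0]$;
- it contains a rectangle $I_T\times[-w_0,w_0]$;
- it contains a disc disjoint from $|y|\le w_0$.

The rectangles and discs are chosen periodically. Below, $\zeta(y)$ is a smooth cutoff equal to $1$ near $0$, and $c$ is small enough for all the functions to belong to $\mathcal F$.

### 5.1 Invisible layers

**Lemma 7** *If the functions $\ell_T$ span a space of dimension at most $K$ on $[-w_0,w_0]$, then $e_H(h)\ge ch^K$ and $e_p(h)\ge ch^{K+1/p}$.*

**Proof:** There is a nonzero polynomial $q$ of degree at most $K$ with $\int_{-1}^1q(t)\ell_T(w_0t)\,dt=0$ for all $T$. With $a:=w_0h$, set

$$J(y):=c\,\zeta(y)\,a^Kq(y/a),\qquad f:=J\chi_{y>-a},\qquad g:=J\chi_{y>a}. \tag{16}$$

The derivatives of $J$ are bounded independently of $h$, and $f$ and $g$ have the same data.

On $|y|<a$ we have $f=J$ and $g=0$, so the $L^p$ distance is at least $ca^{K+1/p}$. Choose $|t_0|<\frac12$ with $q(t_0)\ne0$. A point of the graph of $f$ over $y=at_0$ is at distance at least $c\min\{a,a^K\}=ca^K$ from the graph of $g$. ◇

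The hypothesis holds with some finite $K$ on any periodic mesh. For polygons the $\ell_T$ are affine, so $K=2$ works. For squares they are constant, so $K=1$ works. The same is true for regular hexagons, oriented with two vertical sides, along a line through their centers. For the mesh (10), choose a line avoiding the curves $y=j+\eta\varphi_i(x)$. The $\ell_T$ then lie in the span of $\varphi_1,\dots,\varphi_K$.

### 5.2 Layers hidden by smooth perturbations

**Lemma 8** *On every periodic mesh, $e_H(h)\ge ch^{\alpha_H}$ and $e_p(h)\ge ch^{\alpha_p}$.*

**Proof:** We treat the terms in the exponents separately.

*The terms $s$ and $r/p$.* Smooth bumps of height $ch^s$ and mean zero in every cell cannot be distinguished from $0$. This gives $e_p\ge ch^s$.

Next, let $b\ne0$ be smooth, periodic and supported in the intervals $I_T$, with mean zero on each. The images $c\chi_{y>0}$ and $c\chi_{y>ch^rb(x/h)}$ have the same data. This gives $e_p\ge ch^{r/p}$.

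*Perturbation of the pieces.* Let $0\le k\le s$ be an integer. Use (16) with $k$ in place of $K$, with $q$ the Legendre polynomial of degree $k$, and with

$$a:=w_0h^{\frac{s+k+1}{2k+1}}\le w_0h.$$

By orthogonality and Taylor's formula,

$$\int_{hT}(f-g)=c\,a^{k+1}h\int_{-1}^1q(t)\,\ell_T(at/h)\,dt=O(c\,a^{2k+1}h^{1-k})=O(c\,h^{s+2}).$$

We cancel these integrals by adding to both pieces of $g$ smooth bumps of height $O(ch^s)$, supported in the chosen discs scaled by $h$. Their sum has $C^s$ norm $O(c)$ and vanishes on $|y|\le a$. As in Lemma 7, we obtain $e_p\ge ca^{k+1/p}$. For $k=1$ we also obtain $e_H\ge ch^{(s+2)/3}$. The terms with $k>s$ in $\alpha_p$ exceed $s$ and need no example.

*Perturbation of the edge.* Let $a:=ch^{(r+1)/2}$ and $J(y):=c\zeta(y)y$. The numbers

$$\mu_T:=a^{-3}\int_{-a}^ay\,h\,\ell_T(y/h)\,dy$$

are bounded independently of $h$. Choose a smooth function $b$, supported in the intervals $I_T$, with derivatives bounded independently of $h$ and $\int_{I_T}b=-2\mu_T$. Set

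$$\gamma(x):=a\Big(1+\frac ah\,b(x/h)\Big)^{1/2},\qquad f:=J\chi_{y>-a},\qquad g:=J\chi_{y>\gamma(x)}.$$

For small $h$ we have $a/2\le\gamma\le w_0h$ and $\|\gamma'\|_{C^{r-1}}\le Ca^2h^{-r-1}=Cc^2$, so $g\in\mathcal F$. Moreover,

$$\int_{hT}(f-g)=c\,a^3\mu_T+\frac c2\int_{hI_T}(\gamma^2-a^2)\,dx=c\,a^3\Big(\mu_T+\frac12\int_{I_T}b\Big)=0.$$

On $|y|<a/2$ we have $f=cy$ and $g=0$. Hence $e_H\ge ch^{(r+1)/2}$. ◇

Lemmas 7 and 8 give all the lower bounds, and the proof of Theorem 1 is complete.

## 6. Conclusions

When edges may fade, the first order accuracy of ENO-EA between graphs and its second order accuracy in $L^1$ are limits of the square grid. Neither smoother images nor a better method can improve them. Cutting each pixel along a diagonal only doubles the amount of data, yet it raises both limits by one. Curved cells raise them further, up to $\alpha_H$ and $\alpha_1$. For $s>4$ we have $\alpha_1\le\frac23(s+2)<s$, so no periodic mesh restores the order $s$ available for smooth functions.

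Three restrictions should be kept in mind:

1. The rates are worst-case over $\mathcal F$, and the pairs in §5 depend on $h$. An individual image may be recovered faster.

2. The reconstruction is local and finite-dimensional, but it requires solving a nonconvex feasibility problem on a large window. We have not addressed its efficient implementation, or the treatment of corners and junctions.

3. The lower bounds use periodicity. We do not know whether a nonperiodic triangulation can exceed the orders $2$ in $d_H$ and $3$ in $L^1$.

## References

[1] S. Amat, D. Levin, J. Ruiz-Álvarez and D. F. Yáñez, *Global and explicit approximation of piecewise smooth 2D functions from cell-average data*, arXiv:2201.10823, 2022.

[2] F. Arandiga, A. Cohen, R. Donat and N. Dyn, *Interpolation and approximation of piecewise smooth functions*, SIAM J. Numer. Anal. 43, 41-57, 2005.

[3] F. Arandiga, A. Cohen, R. Donat, N. Dyn and B. Matei, *Approximation of piecewise smooth functions and images by edge-adapted (ENO-EA) nonlinear multiresolution techniques*, Appl. Comp. Harm. Anal. 24, 225-250, 2008.

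[4] A. Cohen, M. Dolbeault, O. Mula and A. Somacal, *Nonlinear approximation spaces for inverse problems*, arXiv:2209.09314, 2022.

[5] A. Cohen, O. Mula and A. Somacal, *High order recovery of geometric interfaces from cell-average data*, arXiv:2402.00946, 2024.

[6] A. Harten, *ENO schemes with subcell resolution*, J. Comp. Phys. 83, 148-184, 1989.

[7] J. E. Pilliod and E. G. Puckett, *Second-order accurate volume-of-fluid algorithms for tracking material interfaces*, J. Comp. Phys. 199, 465-502, 2004.

[8] L. Plaskota, G. W. Wasilkowski and Y. Zhao, *The power of adaption for approximating functions with singularities*, Math. Comp. 77, 2309-2338, 2008.

[9] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th edition, Cambridge University Press, 1927.
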